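# Liquid Time-constant Recurrent Neural Networks as Strict Extensions of Continuous-time RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that liquid time-constant (LTC) networks are strictly more expressive than continuous-time recurrent neural networks (CTRNNs). Every classical CTRNN is reproduced exactly by an LTC network of twice its size. In contrast, for almost every LTC network and initial state, no CTRNN of any size reproduces the voltage of the output neuron on any time interval. We also measure the gap. For a generic network with $N$ neurons, $S$ chemical synapses and no gap junctions, a CTRNN needs $\Theta(N+S)$ units to approximate this voltage together with its derivatives, even with unbounded weights. For dense wiring the cost is therefore quadratic. In the uniform norm, we give an explicit lower bound on the error in terms of the size and weights of the CTRNN.

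## 1 Introduction

A continuous-time recurrent neural network (CTRNN) consists of leaky integrators with fixed time-constants, coupled through sigmoids. Such networks approximate the finite trajectories of any smooth dynamical system (Funahashi and Nakamura 1993). Hasani et al. (2018) stated the same property for liquid time-constant (LTC) networks. These have three further ingredients: synapses that modulate the time-constant of their target, a separate sigmoid for each synapse, and gap junctions. The motivation was that such neurons should have richer outputs, and that fewer of them should be needed. Universal approximation cannot confirm either expectation, because it holds for both models.

Support has come from experiments (Lechner et al. 2020; Farsang et al. 2024; Farsang and Grosu 2026) and from lower bounds on trajectory length in random networks (Hasani et al. 2021). Neither limits what a CTRNN with well-chosen weights can do. The closest mathematical work is in realization theory. Albertini and Sontag (1993) showed that input-output behavior determines the weights of generic recurrent networks. Fefferman (1994) and Vlačić and Bölcskei (2021) did so for feed-forward networks, using complex poles. Defourneau and Petreczky (2019) asked which behaviors an RNN can realize. They embedded RNNs in polynomial systems and obtained a necessary condition, finite transcendence degree (see also Gonzalez et al. 2022). LTC networks meet that condition too, so it does not separate the models.

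Here we prove both expectations, against competitors whose parameters and initial state may be tailored to a single trajectory. We define the models (Sec. 2) and show that LTC networks strictly extend classical CTRNNs (Sec. 3). We then bound the size and the weights of networks that imitate an LTC network (Sec. 4).

## 2 Liquid Time-constant RNNs and Their Competitors

Let $\sigma(z)=1/(1+e^{-z})$. An *LTC network* with $N$ neurons is the system (Hasani et al. 2018)

$$
C_i\dot V_i=G_i(V_{leak_i}-V_i)+\sum_j w_{ij}s_{ij}(E_{ij}-V_i)+\sum_j\hat\omega_{ij}(V_j-V_i),\tag{1}
$$

where $s_{ij}=\sigma(\gamma_{ij}(V_j+\mu_{ij}))$. Here $C_i,G_i,\gamma_{ij}>0$, $w_{ij}\ge0$ and $\hat\omega_{ij}=\hat\omega_{ji}\ge0$. There is a *synapse* $j\to i$ if $w_{ij}>0$, and a *gap junction* between $i\ne j$ if $\hat\omega_{ij}>0$. Self-synapses are allowed, and $S$ denotes the number of synapses. Neuron 1 is the output, and $x(t)=V_1(t)$ is the *trace*.

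In matrix form,

$$
\dot V=f(V)=J(V)V+b+c(V),\qquad J(V)=A-\operatorname{diag}g(V).\tag{2}
$$

The term $AV+b$ collects leaks and gap junctions, while $g_i=C_i^{-1}\sum_jw_{ij}s_{ij}$ and $c_i=C_i^{-1}\sum_jw_{ij}E_{ij}s_{ij}$. The liquid time-constant of neuron $i$ is $-1/J_{ii}$. Both $A$ and $J(V)$ are strictly diagonally dominant, hence invertible. Also, $A$ is similar to a symmetric matrix.

We call the network *nonresonant* if the eigenvalues $\lambda_1,\dots,\lambda_N$ of $A$ are linearly independent over $\mathbb Q$. This holds for almost all leak conductances, whatever the other parameters are. Indeed, for $0\neq p\in\mathbb Z^N$, the product of $\sum_ip_i\lambda_{\pi(i)}$ over all permutations $\pi$ is a polynomial in $G_1,\dots,G_N$. Its top homogeneous part is the same product with $\lambda_i=-G_i/C_i$, which is not zero.

*CTRNNs –* We allow the general form

$$
\dot U=\Lambda U+\beta+W\sigma(HU+\theta),\qquad u=\rho\cdot U,\tag{3}
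$$

where $\Lambda$ is any invertible real matrix and $u$ is the output. This covers the usual leaky variants, $\tanh$ activations, gap junctions and linear readouts. The CTRNN has *size* $M$ if it has at most $M$ states and at most $M$ sigmoids. It is *classical* if $\Lambda=-\operatorname{diag}(1/\tau_k)$ with $\tau_k>0$, $H=I$ and $u=U_1$.

*Chemical networks –* These are the systems

$$
\dot U_k=\beta_k-\alpha_kU_k+\sum_{a:\,l\to k}(\kappa_a-w'_aU_k)\,\sigma(\gamma'_aU_l+\theta_a),\qquad u=U_1,\tag{4}
$$

with $\alpha_k>0$, $w'_a\ge0$ and $\gamma'_a\ne0$. The index $a$ runs over synapses, and parallel synapses are allowed. This class contains all classical CTRNNs and all LTC networks without gap junctions. Following Farsang and Grosu (2026), a network has *neural activation* if the synapses leaving each neuron share one sigmoid.

All these vector fields are analytic and grow at most linearly, so their solutions are analytic on $\mathbb R$. A network *produces* $x$ if, from some initial state, its output equals $x$ on some open interval, and hence on $\mathbb R$.

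## 3 Liquid time-constant RNNs are strictly more expressive than CTRNNs

In this section we show that a varying time-constant cannot be replaced by any number of fixed ones.

**Theorem 1.** *Consider a nonresonant LTC network whose output neuron receives at least one synapse. For almost every initial state in $\mathbb R^N$, no CTRNN of any size produces its trace.*

*Conversely, for every classical CTRNN with $M$ neurons, there is an LTC network with $2M$ neurons and no gap junctions that produces all of its outputs.*

Counting parameters cannot prove the first statement, since the CTRNN may be arbitrarily large and may start on a special invariant set. We use two lemmas instead. Lemma 1 classifies the functions that, together with their exponentials, are algebraic over an LTC trajectory. It is in the spirit of the structure theorems of Ax (1971) and Risch (1979). Lemma 2 simplifies any competitor until the arguments of all its sigmoids are such functions.

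Let $\Gamma$ be the $\mathbb Q$-span of the linear forms $\gamma_{ij}V_j$ over all synapses, and let $r=\dim_{\mathbb Q}\Gamma$. Put

$$
R=\bigoplus_{\ell\in\Gamma}\mathbb C[V]\,e^{\ell(V)},\qquad K=\operatorname{Frac}R,\qquad D=\sum_if_i\frac{\partial}{\partial V_i}.
$$

Then $K$ is a field of meromorphic functions on $\mathbb C^N$. It has transcendence degree $N+r$ and is closed under $D$.

An initial state is *typical* if no nonzero element of $R$ vanishes identically along its trajectory. In that case, evaluation along the trajectory identifies $(K,D)$ with a field of functions of $t$, with derivation $d/dt$.

**Lemma 1.** *Let the LTC network be nonresonant.*

*(a) Almost every initial state is typical.*

*(b) Let the initial state be typical, and let $\varphi(t)$ be a real analytic function. If $\varphi$ and $e^{\varphi}$ are both algebraic over $K$, then $\varphi(t)=\ell(V(t))+\mathrm{const}$ for some $\ell\in\Gamma$.*

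*Proof.* Choose affine coordinates $z_1,\dots,z_N$ in which the field $AV+b$ becomes $D_0=\sum_i\lambda_iz_i\,\partial/\partial z_i$. Order $\Gamma$ lexicographically by the coefficients of $V_1,\dots,V_N$, so that every form $\gamma_{ij}V_j$ is positive. Give the monomial $z^pe^\ell$ the valuation $(\ell,-p)$ in the lexicographically ordered group $\Gamma\times\mathbb Q^N$.

Let $\mathbb T$ be the field of Hahn series in these monomials, that is, formal sums with complex coefficients and well-ordered support. It contains $K$. It is algebraically closed because the group is divisible (Mac Lane 1939). An element of positive valuation may be substituted into any formal Laurent series (Neumann 1949). The derivatives $\partial/\partial z_i$ act termwise on $\mathbb T$, so $D=\sum_i(Dz_i)\,\partial/\partial z_i$ extends to $\mathbb T$ and obeys the chain rule for such substitutions.

Write $F\in\mathbb T$ as $\sum_\ell F_\ell(z)e^\ell$. Its *level* is the least $\ell$ with $F_\ell\ne0$, and zero has level $+\infty$. Each $s_{ij}$ has positive level, and therefore so does $Dz_i-\lambda_iz_i$. If $F\neq0$ has level $\ell$, it follows that

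$$
DF=\big(D_0F_\ell+(D_0\ell)F_\ell\big)e^\ell+\text{terms of higher level}.\tag{5}
$$

If $\ell\ne0$, then $D_0\ell$ is a nonzero linear form in $z$. Multiplication by it strictly lowers the valuation, which $D_0$ never does, so the bracket is nonzero. If $\ell=0$, we have $D_0z^p=(\lambda\cdot p)z^p$. The bracket then has no constant term, and by nonresonance it vanishes only if $F_0$ is constant. Thus:

$(*)$ *If $F\ne0$ has no constant term, then $DF$ has the same level as $F$.*

In particular, $DF=0$ only for $F\in\mathbb C$.

(a) The monomials $z^pe^\ell$ with $p\in\mathbb N^N$ form a countable basis of $R$. Since the constants of $D$ are $\mathbb C$, the $D$-Wronskian of any finite set of them is a nonzero element of $K$. It is analytic on $\mathbb R^N$, so it vanishes only on a null set. Every initial state outside these countably many null sets is typical.

(b) Put $Y=e^\varphi$ and embed $K(\varphi,Y)$ over $K$ into the algebraic closure $\bar K\subset\mathbb T$. A derivation extends uniquely to an algebraic extension, so $DY=Y\,D\varphi$ in $\mathbb T$. Write

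$$Y=y_0\,z^pe^\ell(1+\zeta),$$

where $0\ne y_0\in\mathbb C$, and $\zeta$ is zero or has positive valuation. Let $F=\varphi-\ell(V)-\log(1+\zeta)-\varphi_0$, with $\varphi_0\in\mathbb C$ chosen so that $F$ has no constant term. Then

$$
DF=\sum_ip_i\frac{Dz_i}{z_i}=\lambda\cdot p+\text{terms of positive level}.
$$

If $p\ne0$, then $F$ has level $0$ by $(*)$, and Eq. 5 gives $D_0F_0=\lambda\cdot p\ne0$. This is impossible, because $D_0F_0$ has no constant term. Hence $p=0$, so $DF=0$ and $F=0$. Both $\zeta$ and $\log(1+\zeta)$ therefore lie in $\bar K$.

Suppose $\zeta\ne0$. We use the count behind Abhyankar's inequality. The elements $\zeta$ and $\log(1+\zeta)$ are algebraically independent and lie in $\mathbb C((\zeta))$, whose valuations are integer multiples of that of $\zeta$. Choose $N+r-1$ monomials whose valuations complete that of $\zeta$ to a basis of $\Gamma\times\mathbb Q^N$. They lie in $\bar K$. They are algebraically independent over $\mathbb C((\zeta))$, since the terms of any polynomial in them have distinct valuations. So $\bar K$ has transcendence degree at least $N+r+1$, a contradiction. Hence $\zeta=0$ and $\varphi=\ell(V)+\varphi_0$. ∎

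For a system of type (3) or (4), write its sigmoids as $s_a=\sigma(H_aU+\theta_a)$, where $H_a$ is a linear form. A *reduction* of the system is the result of finitely many of the following steps:

1. Change the thresholds $\theta_a$.
2. Replace a sigmoid by the constant $0$ or $1$.
3. In type (3), take the quotient of the state space by a $\Lambda$-invariant subspace on which $\rho$ and all $H_a$ vanish. In type (4), delete a non-output neuron without outgoing synapses, together with its incoming synapses.

Each step preserves the type, and step 3 also preserves the output. Let $\mathbb F=\mathbb R(x,\dot x,\ddot x,\dots)$.

**Lemma 2.** *If a CTRNN or a chemical network produces a function $x$, then some reduction of it produces $x$ along a trajectory on which all $H_aU$ and $\exp(H_aU)$ are algebraic over $\mathbb F$. In the chemical case, every non-output neuron of this reduction has an outgoing synapse.*

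*Proof.* Among the reductions that produce $x$, take one with the least total number of states and sigmoids. Step 3 cannot shrink it, which gives the last assertion.

**Part 1.** As in Defourneau and Petreczky (2019), we treat the sigmoids as state variables, with

$$\dot s_a=s_a(1-s_a)\,H_a\dot U.\tag{6}$$

This gives a polynomial system in $Z=(U,s)$, whose solutions with all $s_a\in[0,1]$ exist for all time. If $s_a(0)\in\{0,1\}$, then $s_a$ is constant. Otherwise the threshold reappears as the conserved quantity

$$\theta_a(Z)=\log y_a-H_aU,\qquad y_a=s_a/(1-s_a).\tag{7}$$

Let $\Sigma_t$ be the set of states with all $s_a\in[0,1]$ at which the output and all its derivatives equal $x(t),\dot x(t),\dots$. These are polynomial conditions, so $\Sigma_t$ is closed and semialgebraic by Hilbert's basis theorem. By analyticity, the flow carries the nonempty set $\Sigma_0$ onto $\Sigma_t$. No point of $\Sigma_t$ has $s_a\in\{0,1\}$, since steps 1 and 2 would then give a smaller reduction.

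**Part 2.** We show that $\Sigma_0$ is compact. A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially (Bochnak, Coste and Roy 1998, Prop. 2.6.2). Apply this to $1/(s_a(1-s_a))$ on $\Sigma_0$ and on $\Sigma_t$. For fixed $t$ we also have $|U(t)|=O(1+|U(0)|)$. Conservation of $\theta_a$ now gives, uniformly on $\Sigma_0$,

$$
H_a\big(U(t)-U(0)\big)=O\big(\log(2+|U(0)|)\big).\tag{8}
$$

In type (4), the time-constant of neuron $k$ is at most $1/\alpha_k$, as in Lemma 2 of Hasani et al. (2018). Hence $|U_k(1)|\le e^{-\alpha_k}|U_k(0)|+O(1)$. Every $k\ne1$ has an outgoing synapse, so Eq. 8 yields

$$(1-e^{-\alpha_k})\,|U_k(0)|=O\big(\log(2+|U(0)|)\big).$$

Since $U_1(0)=x(0)$ is fixed, $U(0)$ is bounded.

In type (3), choose $h>0$ so small that $\Lambda$ is a polynomial in $P=e^{h\Lambda}$ and $P-I$ is invertible. Let $\Omega$ be the matrix with rows $\rho$ and $H_a$, and let $d$ be the number of states. The common kernel of $\Omega,\Omega P,\dots,\Omega P^{d-1}$ is invariant under $P$, hence under $\Lambda$. It is zero by minimality. Since $U(kh)=P^kU(0)+O(1)$ and the output is fixed, Eq. 8 gives

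$$\Omega P^k(P-I)U(0)=O\big(\log(2+|U(0)|)\big),\qquad 0\le k<d.$$

The left sides together form an injective linear function of $U(0)$. So $U(0)$ is again bounded.

**Part 3.** For $q\in\Sigma_0$, let $Z_q(t)$ be its trajectory, and let $I_q\subset\mathbb F[Z]$ be the prime ideal of polynomials that vanish along it. Choose $I$ maximal among these ideals, and put $\mathbb L=\operatorname{Frac}(\mathbb F[Z]/I)$. The set

$$\Sigma'=\{q\in\Sigma_0:I_q=I\}=\{q\in\Sigma_0:I\subset I_q\}$$

is closed, hence compact. Each $q\in\Sigma'$ identifies $\mathbb L$ with $\mathbb F(Z_q)$. We claim that every derivation $\delta$ of $\mathbb L$ over $\mathbb F$ satisfies

$$\delta y_a/y_a=\delta(H_aU)\quad\text{for all }a.\tag{9}$$

Fix $a$ and $\delta$, and let $q$ maximize $\theta_a$ on $\Sigma'$. Let $Q_1,\dots,Q_n$ generate $I$. Since $I$ is closed under the total time derivative, there are identities $\dot Q_i=\sum_jT_{ij}Q_j$ in $\mathbb F[Z]$. Let $m$ be the codimension of $I$. By generic smoothness in characteristic zero, we may choose the generators so that $Q_1,\dots,Q_m$ have an $m\times m$ Jacobian minor outside $I$, and $QI\subset(Q_1,\dots,Q_m)$ for some $Q\notin I$.

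For all $t_0$ outside a discrete set, the finitely many coefficients involved are analytic at $t_0$. We may also require that the minor, $Q$ and the denominators of $\delta Z$ are nonzero at $(t_0,Z_q(t_0))$. Near $Z_q(t_0)$, the common real zeros of the $Q_i(t_0,\cdot)$ then form a manifold on which all $s_a\in(0,1)$. Applying $\delta$ to $Q_i(Z)=0$ shows that $(\delta Z)(t_0)$ is tangent to it.

Consider any solution that lies on this manifold at time $t_0$. Along it, the $Q_i$ solve a homogeneous linear ODE with zero initial value. They vanish near $t_0$, and hence identically. Since $I$ contains the difference between the output and $x$, this solution starts in $\Sigma'$. So the conserved quantity $\theta_a$ attains its maximum over the manifold at $Z_q(t_0)$, and its derivative in the direction $(\delta Z)(t_0)$ is zero. This is Eq. 9 at time $t_0$. Varying $t_0$ proves the claim.

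We finish with a standard argument (Rosenlicht 1976). Suppose $y_a$ is transcendental over $\mathbb F$. By Eq. 9, every derivation over $\mathbb F(y_a)$ kills $H_aU$. Thus $H_aU$ is algebraic over $\mathbb F(y_a)$, and its derivative with respect to $y_a$ is $1/y_a$. Its normalized field trace is then a rational function of $y_a$ with derivative $1/y_a$, which is impossible. So $y_a$ is algebraic over $\mathbb F$. By Eq. 9, so is $H_aU$. Finally, $\exp(H_aU)$ is a constant multiple of $y_a$. ∎

### Proof of Theorem 1

**Part 1.** Let the initial state be typical, and suppose that a CTRNN produces $x$. By Lemmas 2 and 1, we may assume that each of its sigmoids equals $\sigma(m_a(V(t)))$, where $m_a$ is affine with linear part in $\Gamma$.

Differentiating Eq. 3 shows that $u^{(k)}-\rho\cdot\Lambda^kU$ is a constant plus a linear combination of derivatives of the sigmoids of order less than $k$. Let $\chi$ be a monic polynomial of degree $d\ge2$ with $\chi(\Lambda)=0$. Then

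$$
\chi(D)V_1=\mathrm{const}+\sum_ap_a(D)\,\sigma(m_a(V)),\qquad\deg p_a\le d-1.\tag{10}
$$

This holds along the trajectory, and so it holds in $K$ by typicality.

**Part 2.** Let $\mathcal E=\mathbb C(e^\ell:\ell\in\Gamma)$. The $V_i$ are algebraically independent over $\mathcal E$, and both sides of Eq. 10 lie in the polynomial ring $\mathcal E[V]$. We compare degrees in this ring, where all sigmoids have degree zero.

By Eq. 2, $D$ raises the degree by at most one. The part that raises it is the derivation

$$
D'(\psi V^p)=V^p\sum_i(JV)_i\frac{\partial\psi}{\partial V_i},\qquad\psi\in\mathcal E.
$$

The right side of Eq. 10 has degree at most $d-1$. On the left, $DV_1$ has degree one with top part $(JV)_1$, so $D^kV_1$ has degree at most $k$ for $k\ge1$. The terms of degree $d$ therefore give

$$(D')^{d-1}(JV)_1=0.\tag{11}$$

This identity holds coefficient by coefficient. We may thus evaluate the coefficients at $\xi\in\mathbb R^N$ and the polynomial variables at an independent point $v\in\mathbb R^N$. For fixed $v$, the operator $D'$ is the derivative along the auxiliary flow

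$$\dot\xi=J(\xi)v.$$

This flow exists for all time because $J$ is bounded. By Eq. 11, the function $(J(\xi)v)_1=(Av)_1-v_1g_1(\xi)$ is a polynomial in time along each orbit. It is also bounded, so it is constant. Differentiating once gives

$$v_1\,\nabla g_1(\xi)\cdot J(\xi)v=0\qquad\text{for all }\xi,v.$$

Since $J(\xi)$ is invertible, $\nabla g_1=0$. In other words, the time-constant of the output neuron does not vary. But a synapse $j\to1$ makes $\partial g_1/\partial\xi_j$ positive. This contradiction proves the first statement.

**Part 3.** For the converse we use a push-pull arrangement of conductances, an idea familiar from Carandini and Heeger (1994). Given a classical CTRNN, take neurons $k^+$ and $k^-$ of unit capacitance, intended to carry $U_k$ and $-U_k$. Fix $0<w<\min_k1/(M\tau_k)$. For each $l$, give $k^\pm$ two synapses of weight $w$:

- one from $l^+$, with sigmoid $\sigma(V_{l^+}+\theta_l)$ and reversal potential $\pm W_{kl}/w$;
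- one from $l^-$, with sigmoid $\sigma(V_{l^-}-\theta_l)$ and reversal potential $0$.

When $V_{l^\pm}=\pm U_l$, the two sigmoids sum to one, and the two currents sum to $\pm W_{kl}\sigma(U_l+\theta_l)-wV_{k^\pm}$. Give $k^\pm$ the leak conductance $G=1/\tau_k-Mw>0$ and the leak potential $\pm\beta_k/G$. Then $V_{k^\pm}=\pm U_k$ solves Eq. 1. ∎

REMARKS. Part 3 shows that some exceptions in the first statement are unavoidable. Since the exceptional initial states form a null set, the theorem applies to almost every state in any physiological voltage range. A constant sensory input only changes the leak parameters, so the separation carries over to networks with inputs.

Typical states can also be given explicitly. Consider a nonresonant network without gap junctions, and start each neuron below its leak potential and all its reversal potentials. Put $z_i=V_i-V_{leak_i}$. For $t\le0$ the synaptic currents are nonnegative, so $z_i(t)\le z_i(0)e^{\lambda_it}$. As $t\to-\infty$, the sigmoids therefore decay doubly exponentially, and $z_i=k_ie^{\lambda_it}+o(1)$ with $k_i<0$. The modulus of the ratio of any two distinct monomials $z^pe^\ell$ tends to $0$ or $\infty$, so the state is typical. For example, no CTRNN produces the first coordinate of

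$$\dot V_1=-\sqrt2\,V_1+(1-V_1)\sigma(V_2),\qquad\dot V_2=-V_2,\qquad V(0)=(-1,-1).$$

## 4 Bounds on the size and weights of a competitor

In this section we bound the resources needed for exact reproduction, smooth approximation and uniform approximation, in Theorems 2, 3 and 4 respectively.

An LTC network is *connected* if each neuron reaches the output by a directed path of synapses and gap junctions. It has *independent slopes* if the slopes $\gamma_{ij}$ of the synapses leaving each neuron are linearly independent over $\mathbb Q$. This holds for almost all slopes, and it means that $r=S$.

**Theorem 2.** *Let $x$ be the trace of a connected, nonresonant LTC network from a typical initial state.*

*(a) If the network has a gap junction, no chemical network of any size produces $x$.*

*(b) If it has none, every chemical network that produces $x$ has at least $N$ neurons and at least $S$ synapses. Moreover, $\mathbb F$ has transcendence degree $N+r$ over $\mathbb R$.*

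*(c) If it has none and its slopes are independent, a chemical network with neural activation needs at least $S$ neurons to produce $x$, and $S+1$ suffice.*

*Proof.* Suppose that a chemical network produces $x$, and pass to the reduction of Lemma 2. By Lemma 1, each of its voltages is a real affine function $U_k=m_k(V)$, with $m_1=V_1$, and each of its sigmoids lies in $K$. By typicality,

$$
Dm_k=\beta_k-\alpha_km_k+\sum_{a:\,l\to k}(\kappa_a-w'_am_k)\,\sigma(\gamma'_am_l+\theta_a)\tag{12}
$$

is an identity of meromorphic functions on $\mathbb C^N$. Call $k$ a *copy* of $i$ if $m_k$ is a nonconstant function of $V_i$ alone. In that case the left side is a nonzero multiple of $f_i$.

Let $k$ be a copy of $i$. For real $V$ with $V_i$ fixed, the right side of Eq. 12 is bounded. Hence $i$ has no gap junction.

Now let $j\to i$ be a synapse. As in Fefferman (1994), we compare poles. Along the hyperplane

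$$\gamma_{ij}(V_j+\mu_{ij})=\pi\sqrt{-1},$$

exactly one term of $f_i$ has a pole. Its factor $E_{ij}-V_i$ does not vanish identically there, even if $i=j$. The poles of the right side lie on the countably many hyperplanes where some $\gamma'_am_l+\theta_a$ is an odd multiple of $\pi\sqrt{-1}$. One of these must be our hyperplane. Hence there is a synapse $a:l\to k$ such that $l$ is a copy of $j$. Comparing imaginary parts gives

$$\gamma'_am_l=n\,\gamma_{ij}V_j+\mathrm{const},\qquad n\text{ an odd integer}.\tag{13}$$

The set of neurons that have a copy contains the output, is closed under taking presynaptic neurons, and meets no gap junction. By connectedness it contains all neurons. This proves (a).

A neuron is a copy of at most one neuron, so the counts in (b) follow. By Lemma 2 and Eq. 13, all $V_j$ and $e^{\gamma_{ij}V_j}$ are algebraic over $\mathbb F$. This applies in case (b), because the network is itself a chemical network that produces $x$. These functions generate a field of transcendence degree $N+r$ containing $\mathbb F$, which completes (b).

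Under neural activation, $\gamma'_a$ depends only on $l$, and reductions preserve slopes. By Eq. 13 and independence, distinct synapses of the original network then require distinct neurons $l$. This gives the lower bound in (c).

For the upper bound, make one duplicate of $j$ for each synapse $j\to i$, and equip it with the sigmoid of that synapse. Add one more duplicate of neuron 1 as the output. Let the duplicate assigned to $j\to i$ make that synapse onto every duplicate of $i$. Assigning each duplicate the voltage of its original gives a solution. ∎

Fix $T>0$. Let $M^*(x)$ be the least $M$ such that $x$ is a limit in $C^\infty[0,T]$ of outputs of CTRNNs of size $M$. No bound is placed on their parameters.

**Theorem 3.** *Let $x$ be the trace, from a typical initial state, of a connected, nonresonant LTC network with independent slopes and no gap junctions. Then*

$$\tfrac12(N+S)\le M^*(x)\le97(N+S).$$

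*The lower bound already holds for approximation in $C^{N+S}[0,T]$. The upper bound holds for every LTC trace, using classical CTRNNs. In particular, $M^*(x)=\Theta(N^2)$ for fully connected networks.*

*Proof.* For a CTRNN of size $M$, Eq. 6 shows that $u,\dot u,\dots,u^{(2M)}$ are $2M+1$ polynomials of degree at most $4M+1$ in at most $2M$ variables. Choose $\Delta$, depending only on $M$, with

$$\binom{\Delta+2M+1}{2M+1}>\binom{(4M+1)\Delta+2M}{2M}.$$

By counting dimensions, there is a polynomial $\Phi$ of degree at most $\Delta$, with coefficient vector of norm one, such that $\Phi(u,\dots,u^{(2M)})\equiv0$.

If such outputs converge to $x$ in $C^{2M}[0,T]$, a subsequence of the polynomials converges to a nonzero relation among $x,\dots,x^{(2M)}$. Then $\mathbb F$ has transcendence degree at most $2M$. Theorem 2(b) gives $2M\ge N+S$.

For the upper bound, use the $N+S$ variables $Z=(V,s)$, with $\dot s_{ij}=\gamma_{ij}s_{ij}(1-s_{ij})f_j$. Each $f_j$ is an affine form in $Z$ plus a product of two such forms. Write the system as $\dot Z=-Z+\Psi(Z)$. Allowing constant factors, each component of $\Psi$ is a sum of at most three products of four affine forms. By polarization, each product is a linear combination of eight fourth powers of affine forms.

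We replace each fourth power by a finite difference, as in Leshno et al. (1993). Choose $\theta_0$ with $\sigma^{(4)}(\theta_0)\ne0$. Then

$$
h^{-4}\sum_{n=0}^4(-1)^n\binom4n\sigma(\theta_0+nh\xi)=\sigma^{(4)}(\theta_0)\,\xi^4+O(h)
$$

on compact sets, together with all derivatives in $\xi$. The term $n=0$ is constant. We obtain a system $\dot Z=-Z+\beta+W\sigma(HZ+\theta)$ with at most $96(N+S)$ sigmoids. By Grönwall's inequality and repeated differentiation, its first coordinate is within $O(h)$ of $x$ in every $C^k[0,T]$.

Finally, following Funahashi and Nakamura (1993), adjoin the neurons $Y=HZ$. They obey $\dot Y=-Y+H\beta+HW\sigma(Y+\theta)$, so $(Z,Y)$ solves a classical CTRNN. ∎

A CTRNN with a given initial state has *magnitude* $B$ if all entries of $\Lambda,\Lambda^{-1},\beta,W,H,\rho$ and $U(0)$ lie in $[-B,B]$.

**Theorem 4.** *Fix a wiring diagram in which the output neuron receives a synapse. For almost all parameters and initial states, and every $T>0$, there is a constant $C$ such that every CTRNN of size $M$ and magnitude $B\ge2$ satisfies*

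$$\max_{t\in[0,T]}|u(t)-x(t)|\ \ge\ B^{-2^{CM^4}}.\tag{14}$$

*Proof.* We use two published estimates.

- *Multiplicity* (Gabrielov 1999). Consider a polynomial vector field and a polynomial in $n$ variables, both of degree at most four. Along a trajectory, the polynomial either vanishes identically or has zeros of order at most $2^{O(n\log n)}$.
- *Quantifier elimination* (Basu, Pollack and Roy 2006, Thm. 14.16). Consider an existential formula with $k$ quantified and $l$ free variables, built from $\nu$ integer polynomials of degree at most $d\ge2$ and bit size at most $\tau$. It is equivalent to a quantifier-free formula with $(\nu d)^{O(kl)}$ integer polynomials, of degree $d^{O(k)}$ and bit size $\tau d^{O(kl)}$.

**Part 1.** Describe the LTC network and its initial state by a vector $p$, using $1/C_i$ in place of $C_i$ and $s_{ij}(0)$ in place of $\mu_{ij}$. This change of coordinates preserves null sets. It suffices to treat $p$ in a fixed cube and $B$ a power of two.

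Pad the CTRNN to exactly $M$ states and $M$ sigmoids. Describe it by $q=(\Lambda,\Lambda^{-1},\beta,W,H,\rho,U(0),s(0))$, allowing $s(0)\in[0,1]^M$. These $O(M^2)$ variables range over a compact semialgebraic set, and each point of it gives the output of a CTRNN.

Put $\phi=u-x$. By the multiplicity estimate for the joint polynomial system, there is $m=2^{O(M^2)}$ such that

$$\Theta(p,q)=\sum_{k=0}^m\phi^{(k)}(0)^2$$

vanishes only if $\phi\equiv0$. This is an integer polynomial of degree and bit size $2^{O(M^2)}$. Let $\delta(p)=\min_q\Theta(p,q)$. By Theorem 1 and Fubini's theorem, almost every $p$ satisfies $\delta(p)>0$ for all $M$ and $B$.

**Part 2.** Eliminate $q$ from the formula $\exists q:\Theta(p,q)\le\delta$. We obtain at most $L=2^{O(M^4)}$ polynomials $\sum_k\Phi_k(p)\delta^k$, of degree at most $L$ and with integer coefficients bounded by $B^L$. The truth value changes at $\delta(p)$. So $\delta(p)$ is a root of one of them that does not vanish identically in $\delta$.

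For $0<\eta<1$, a nonzero integer polynomial of degree at most $L$ has modulus at least $\eta^L$ outside a subset of the cube of measure $O(L\eta)$. To see this, keep the last variable at distance $\eta$ from the roots, and apply induction to the leading coefficient.

Take $\eta=2^{-M}B^{-1}L^{-3}$. The exceptional sets of all nonzero $\Phi_k$ have total measure $O(2^{-M}B^{-1})$, which is summable over $M$ and $B$. By the Borel–Cantelli lemma, almost every $p$ lies in such a set for only finitely many pairs $(M,B)$. For the other pairs, let $k_0$ be the least index with $\Phi_{k_0}\ne0$. Then

$$\delta(p)\ge\frac{|\Phi_{k_0}(p)|}{\sum_k|\Phi_k(p)|}\ge B^{-2^{O(M^4)}}.$$

A larger constant, depending on $p$, absorbs the finitely many exceptions.

**Part 3.** The Taylor polynomial of $\phi$ of degree $m$ has a coefficient of modulus at least $a=\sqrt{\delta(p)/(m+1)}/m!$. By Markov's coefficient bound, its maximum modulus on $[0,h]$, for $h\le1$, is at least $c^mah^m$, where $c>0$ is absolute.

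On $[0,1/(2MB)]$ we have $|U|_\infty\le3B$, and hence $|\phi^{(m+1)}|\le B^L$ after enlarging the constant in $L$. Choose $h=\min\{T,\ 1/(2MB),\ c^ma/(2B^L)\}$. Then

$$\max_{[0,T]}|\phi|\ge c^mah^m-B^Lh^{m+1}\ge\tfrac12c^mah^m\ge B^{-2^{O(M^4)}}.\qquad∎$$

Thus, at fixed magnitude, uniform error $\epsilon$ requires a size of order at least $(\log\log(1/\epsilon))^{1/4}$. At fixed size, it requires a magnitude that grows as a power of $1/\epsilon$. This power law is correct up to its exponent once $M\ge97(N+S)$, since the construction in Theorem 3 has magnitude $O(h^{-4})$ and error $O(h)$.

## 5 Conclusions

Each of the three ingredients of the LTC model adds expressive power. For generic networks and initial states, a liquid time-constant cannot be reproduced by any number of fixed ones, and a gap junction cannot be reproduced by any number of chemical synapses. Separate synaptic sigmoids let $N$ neurons generate a trace that requires up to $N^2$ neurons with shared sigmoids.

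The quadratic bound for CTRNNs concerns approximation with derivatives, and we do not claim it for the uniform norm with unbounded weights. We also do not claim that the dependence on $M$ in Eq. 14 is sharp. Resonant networks, CTRNNs with singular $\Lambda$, and competitors with both liquid synapses and gap junctions remain open.
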